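# MAXIMUM LIKELIHOOD DECONVOLUTION OF A CONCAVE DISTRIBUTION FUNCTION CAN BE ARBITRARILY SLOW

Claude

*Autonomous unpublished manuscript*

Jongbloed and van der Meulen conjectured that the maximum likelihood (ML) estimator of a concave distribution function, observed through additive noise with a smooth decreasing density, has the same $n^{2/5}$ limit law as their least squares (LS) estimator. We disprove the conjecture: with a completely monotone noise density, the ML estimator can converge arbitrarily slowly at a point where the LS estimator has that limit law. We also find the exact threshold, for smooth noise densities $k$ with bounded logarithmic derivative and for bounded, compactly supported signal densities. At a point of negative curvature, the conjectured law then holds if and only if the noise variable $\varepsilon$ satisfies $P(\varepsilon k(\varepsilon)\le t)=o(t^{2/5})$ as $t\downarrow0$. Throughout this class, truncating and renormalizing the ML estimator restores the limit law.

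**1. Introduction.** Suppose that we observe $Z_i=X_i+\varepsilon_i$, $i=1,\dots,n$, where all variables on the right are independent. The $X_i$ have an unknown concave distribution function $F_0$ on $[0,\infty)$, with density $f_0$. The $\varepsilon_i$ have a known, bounded and decreasing density $k$ on $[0,\infty)$. The observations therefore have density $g_0=k*f_0$.

Jongbloed and van der Meulen (2009), cited below as JM, introduced an ML estimator $\hat F_n$ and an LS estimator $\tilde F_n$ for this model. For smooth $k$ and a point $x_0$ with $f_0'(x_0)<0$, they derived for $F_n=\tilde F_n$ the limit law

$$
\begin{pmatrix} n^{2/5}(F_0(x_0)-F_n(x_0))\\ n^{1/5}(f_0(x_0)-F_n'(x_0))\end{pmatrix}
\xrightarrow{d}
\begin{pmatrix}\sigma^{4/5}\alpha^{1/5}H''(0)\\ \sigma^{2/5}\alpha^{3/5}H'''(0)\end{pmatrix}. \tag{1}
$$

Here $\sigma^2=g_0(x_0)/k(0)^2$, $\alpha=|f_0'(x_0)|/24$, and $H$ is the invelope process of Groeneboom, Jongbloed and Wellner (2001a). JM also gave a local minimax lower bound with the same rates. For $\hat F_n$ they proved consistency, and conjectured that its asymptotics agree with those of $\tilde F_n$.

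Related problems support the conjecture. The ML and LS estimators of a convex density have the same pointwise limit [Groeneboom, Jongbloed and Wellner (2001b)], and the invelope also governs the log-concave ML estimator [Balabdaoui, Rufibach and Wellner (2009)]. Without concavity, the counterpart of $\tilde F_n$ is the isotonic inverse estimator of van Es, Jongbloed and van Zuijlen (1998). For exponential noise it is asymptotically equivalent to the ML estimator [Jongbloed (1998)]. For other decreasing kernels, a limit law for that ML estimator was conjectured by Groeneboom and Wellner (1992); see Section 6 of Groeneboom (2013).

More recently, Benjrada, Durot and Lando (2026) studied the least concave majorant of a kernel deconvolution estimator, under a moment condition on the noise. Battey, McCullagh and Xiang (2024) showed that heavy-tailed density ratios change the behavior of the ML estimator of a zero weight in a two-component mixture. We know of no published proof or disproof of the conjecture of JM.

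In this paper we show that the consistency theorem of JM cannot be strengthened to any rate that is valid for all their kernels. In particular, the conjecture is false. The relevant quantities are

$$
M(t)=P(\varepsilon k(\varepsilon)\le t),\qquad m_n=E\min\{1,(n\varepsilon k(\varepsilon))^{-1/2}\}, \tag{2}
$$

where $\varepsilon$ has density $k$. In addition to the smoothness conditions of JM, we assume that $k'/k$ is bounded and that $f_0$ is bounded with compact support. We prove that

$$
\hat F_n(x_0)=(1-D_n)F_n^*(x_0)
$$

with probability tending to one, where $F_n^*$ is an estimator that satisfies (1), and

$$
\tfrac12M(c/n)-O_P(n^{-1/2})\le D_n\le O_P(m_n)+o_P(n^{-2/5}).
$$

It follows that $\hat F_n$ satisfies (1) exactly when $M(t)=o(t^{2/5})$. For example, if $P(\varepsilon>z)=\{\log(e+z)\}^{-a}$, the conjectured law holds exactly when $a>2/3$. For $a<2/3$, the error of the ML estimator has exact order $n^{-a/(1+a)}$. Within our class, failure requires very heavy tails: the conjectured law holds whenever $E(\log(1+\varepsilon))^{2/3}<\infty$.

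The mechanism is as follows. A large observation $z$ can be explained as noise, with likelihood about $k(z)$. It can also be given its own uniform component on $[0,z]$, of weight $1/n$, with likelihood about $1/(nz)$. The second explanation wins when $zk(z)\ll1/n$. The mass $D_n$ spent on such components is removed proportionally from the rest of the distribution, so it is felt at $x_0$.

Section 2 defines $D_n$ and $F_n^*$, and Section 3 gives a rate of convergence for $F_n^*$. The bounds on $D_n$ are proved in Section 4. Section 5 establishes (1) for $F_n^*$ and confirms it for $\tilde F_n$, however heavy the tail of the noise. The threshold and the counterexamples follow in Section 6. Two technical lemmas are proved in the Appendix.

**2. The ML estimator: definition and basic identities.**

2.1. *Assumptions and notation.* The following conditions are in force throughout.

ASSUMPTION 2.1.

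(K) For $z\ge0$ we have $k(z)=\int_z^\infty\kappa$, where $\kappa$ is Lipschitz continuous on $(0,\infty)$ and $0\le\kappa\le C_0k$.

(F) The density $f_0$ is bounded and nonincreasing, and vanishes on $(b,\infty)$. It is continuously differentiable near $x_0>0$, with $f_0'(x_0)<0$.

Apart from the bound $\kappa\le C_0k$, condition (K) is Assumption 2.6 of JM. It allows exponential, Lomax and half-Cauchy noise, but excludes tails that are lighter than exponential.

Densities and distribution functions are zero on the negative axis, and so is $\kappa$. Derivatives at kinks are right derivatives. We write $k_0=k(0)$, $K(z)=\int_0^zk$ and $B=2b$. We fix a compact interval $I\subset(0,b)$, with $x_0$ in its interior, such that $f_0'$ is continuous and negative near $I$. Positive constants $c,C$ may depend on $k$, $F_0$ and $I$, and on a fixed number $A$ when one is specified.

Let $G_0$ be the distribution of $Z_1$ and $\mathbb G_n$ the empirical distribution. Put $\nu_n=\mathbb G_n-G_0$ and write $\nu_n\psi=\int\psi\,d\nu_n$, with the same convention for $G_0$ and $\mathbb G_n$. The norm of $L^2(G_0)$ is $\|\cdot\|$. Finally, set $\delta_n=n^{-1/2}\log n$ and choose $L=L_n$ with $k(L)=n^{-2}$. Then $L\to\infty$ and $L\le n^2$.

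Let $F_\theta$ be the uniform distribution function on $[0,\theta]$, and let

$$
g_\theta(z)=(k*dF_\theta)(z)=\{K(z)-K(z-\theta)\}/\theta,\qquad\theta>0.
$$

A concave distribution function with density $f$ is the mixture $\int F_\theta\,d\mu(\theta)$, where $d\mu=-\theta\,df$. We denote the mixing measure of $F_0$ by $\mu_0$. Since $K$ is log-concave, $K(z-\theta)/K(z)$ is nondecreasing in $z$. Therefore

$$
g/K\ \text{ is nonincreasing for every mixture } g \text{ of the } g_\theta. \tag{3}
$$

For any distribution function $F$ on $[0,\infty)$,

$$
k*dF=k_0F-\kappa*F,\qquad kF\le k*dF\le k_0F. \tag{4}
$$

Assumption 2.1 gives

$$
k(z-x)\le e^{C_0x}k(z)\quad(x,z\ge0),\qquad cKk\le g_0\le CKk. \tag{5}
$$

2.2. *Truncation and renormalization.* By Theorem 2.1 of JM, the likelihood has a maximizer $\hat F_n$ over the concave distribution functions whose mixing measure $\hat\mu$ is carried by the observations. We use this version and call the atoms of $\hat\mu$ *knots*. Put $\hat f=\hat F_n'$, $\hat g=k*\hat f$ and $dR=d\mathbb G_n/\hat g$. Theorem 2.3 of JM says that

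$$
\Phi_n(\theta):=\theta\Big(1-\int g_\theta\,dR\Big)\ge0\quad\text{for all }\theta>0,\text{ with equality at the knots.} \tag{6}
$$

Their Theorem 3.1 says that $\|\hat F_n-F_0\|_\infty\to0$ almost surely. By (4), $\hat g\to g_0$ uniformly as well.

Let $T$ be the largest knot in $(0,n]$, with $T=\infty$ if there is none. Define

$$
\lambda=\hat F_n(T),\qquad D_n=1-\lambda,\qquad F_n^*=\min(\hat F_n/\lambda,1).
$$

We call $D_n$ the *lost mass*. The *renormalized estimator* $F_n^*$ is a concave distribution function computed from the data alone.

We work on the event $\Omega_n=\{\|\hat F_n-F_0\|_\infty\le\eta_0\}$, with $\eta_0$ small and $n$ large. Its probability tends to one. On this event $T\le n$ and $\hat f(T)=\hat f(n)\le1/n$, so $\lambda\ge\hat F_n(b)-b/n$. Consequently $D_n=o_P(1)$, $\lambda\ge1/2$, and $T$ lies to the right of $I$. Concavity, (4) and (5) also give

$$
cg_0\le\hat g\le k_0. \tag{7}
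$$

Let $\mu^*$ be the mixing measure of $F_n^*$, and put

$$
\Delta=F_n^*-F_0,\qquad v=k*d\Delta,\qquad \bar g=k*(\hat f1_{[T,\infty)}).
$$

Thus $\hat g=\lambda g_0+\lambda v+\bar g$.

LEMMA 2.2. *On $\Omega_n$,*

$$
\int\bar g\,dR=D_n,\qquad \gamma:=\int v\,dR=\int\theta^{-1}\Phi_n(\theta)\,d\mu_0(\theta)\ge0. \tag{8}
$$

*For every integrable $u$,*

$$
\int u\,dR=\nu_n\Big(\frac u{\hat g}\Big)+\frac1\lambda\int u-\int\frac{uv}{\hat g}-\frac1\lambda\int\frac{u\bar g}{\hat g}. \tag{9}
$$

*Fix $A>0$. Suppose that $u=\kappa(\cdot-x)$ with $0\le x\le A$, or that $u=k_0\Gamma-\kappa*\Gamma$ with $|\Gamma|\le1_{[0,A]}$. Then*

$$
\int|u|\,\bar g/\hat g\le Cn^{-1}\log n. \tag{10}
$$

PROOF. The measure $\mu^*$ is carried by knots, so $\int(g_0+v)\,dR=1$ by (6). Together with $\int\hat g\,dR=1$, this gives (8). Identity (9) follows from $\mathbb G_n=\nu_n+G_0$ and $\lambda g_0=\hat g-\lambda v-\bar g$.

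The function $\bar g$ vanishes on $[0,x_0]$ and is at most $\min(\hat g,1/n)$. Hence $\bar g/\hat g\le C\min\{1,1/(nk)\}$. By (5), for $x\le A$,

$$
\int\kappa(z-x)\frac{\bar g(z)}{\hat g(z)}\,dz\le C\int\kappa\min\Big(1,\frac1{nk}\Big)=C\int_0^{k_0}\min\Big(1,\frac1{ns}\Big)ds\le C\frac{\log n}n.
$$

The second case of (10) follows by integrating over $x$ and using $\bar g/\hat g\le C/n$ on $[0,A]$. □

**3. Rate of convergence after renormalization.** We measure the error of $F_n^*$ by $h^2=\int v^2/\hat g$. This is finite because $v/\hat g$ is bounded. By (4),

$$
v=k_0\Delta_B-\kappa*\Delta_B+w-\beta g_0, \tag{11}
$$

where

$$
\Delta_B=\int_{(0,B]}(F_\theta-F_0)\,d\mu^*(\theta),\qquad w=\int_{(B,\infty)}g_\theta\,d\mu^*(\theta),\qquad\beta=\mu^*(B,\infty).
$$

The function $\Delta_B$ vanishes outside $[0,B]$. We also write $\zeta_n(x)=\nu_n(\kappa(\cdot-x)/\hat g)$.

THEOREM 3.1. *Under Assumption 2.1, $h$ and $\|\Delta\|_{L^2[0,B]}$ are $O_P(n^{-2/5})$. Moreover, $\gamma$ and $\int vg_0/\hat g$ are $O_P(n^{-4/5})$.*

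PROOF. We first bound the terms of (11) by $h$. The Volterra operator $\Delta\mapsto k_0\Delta-\kappa*\Delta$ has a bounded inverse on $L^2[0,B]$. Hence $\|\Delta\|_{L^2[0,B]}\le Ch$ by (7). On $[b,3b/2]$ we have $-\Delta\ge\beta/4$, and everywhere $|\Delta-\Delta_B|\le\beta$. Using (5) and the Cauchy–Schwarz inequality, we obtain

$$
\beta\le Ch,\qquad\|\Delta_B\|_{L^2[0,B]}\le Ch,\qquad(\kappa*|\Delta_B|)(z)\le Ch\,k(z)\sqrt{z\wedge1}. \tag{12}
$$

Thus (11) gives $\int(k_0\Delta_B+w)^2/\hat g\le Ch^2$. On $[0,B]$ we have $w\le\beta K/B\le Chg_0$, so

$$
\int\Delta_B^2/\hat g+\int w^2/\hat g\le Ch^2. \tag{13}
$$

In particular, $\|\Delta_B/\hat g\|+\|w/\hat g\|\le Ch$. Now write

$$
\nu_n(v/\hat g)=k_0\nu_n(\Delta_B/\hat g)-\int_0^B\Delta_B\zeta_n+\nu_n\big((w-\beta g_0)/\hat g\big),
$$

and split the last integral at $L$. Lemma A.1 yields

$$
|\nu_n(v/\hat g)|\le O_P(1)\big(n^{-1/2}h^{3/4}+\delta_nh+n^{-4/5}\big). \tag{14}
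$$

Where $\bar g>0$ we have $F_n^*=1$, and hence $v\ge k-g_0$ by (4). The function $k-g_0$ is covered by (10), with $\Gamma=1-F_0$ on $[0,b]$. Taking $u=v$ in (9) therefore gives

$$
\gamma+h^2\le\nu_n(v/\hat g)+Cn^{-1}\log n.
$$

Since $\gamma\ge0$, this and (14) imply $h=O_P(n^{-2/5})$. They then show that $\gamma$ and $\nu_n(v/\hat g)$ are $O_P(n^{-4/5})$. The difference of these two quantities is $\int vg_0/\hat g$. □

For the limit law we need the smooth part of the convolution to be of smaller order. The need for such a step is familiar from Groeneboom and Wellner (1992). We use a compactness argument, which requires no smoothness of $f_0$ away from $x_0$.

LEMMA 3.2. *Under Assumption 2.1,*

$$
\sup_{x\in I}\Big\{|(\kappa*\Delta)(x)|+\Big|\int\kappa(z-x)\frac{v(z)}{\hat g(z)}\,dz\Big|\Big\}=o_P(n^{-2/5}). \tag{15}
$$

PROOF. Fix $A\ge b$. For $\theta\le A$, put $\Gamma=\theta(F_\theta-F_0)$ and $u=\theta(g_\theta-g_0)=k_0\Gamma-\kappa*\Gamma$. The functions $\Gamma(x)/x$, $x/K(x)$ and $K/\hat g$ have uniformly bounded supremum and variation on $(0,A]$; for the last one, use (3) and (7). Hence $\nu_n(\Gamma/\hat g)=O_P(n^{-1/2})$ uniformly in $\theta$. By Lemma A.1(c), $\nu_n(u/\hat g)=O_P(\delta_n)$ uniformly as well. Since $\int u\,dR=\theta\gamma-\Phi_n(\theta)$, relations (9), (10) and Theorem 3.1 give

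$$
\sup_{\theta\le A}\Big|\Phi_n(\theta)-\theta\int g_\theta v/\hat g\Big|=O_P(\delta_n). \tag{16}
$$

Suppose that (15) fails. Along a subsequence, we can then select one outcome in $\Omega_n$ for each $n$ with the following properties:

- $n^{2/5}$ times the supremum in (15) stays away from zero;
- $n^{2/5}h$ is bounded, $n^{2/5}\gamma\to0$, and $\hat g\to g_0$ uniformly;
- the left side of (16) is $o(n^{-2/5})$ for every $A$.

The rest of the argument is deterministic.

Pass to a further subsequence along which $n^{2/5}v/\hat g\to r$ weakly in $L^2(G_0)$ and $n^{2/5}\Delta_B\to\Delta_\infty$ weakly in $L^2[0,B]$. We may also assume that $n^{2/5}\beta\to\beta_\infty$, and that $n^{2/5}\mu^*|_{(B,\infty)}\to\mu_\infty$ vaguely on $[B,\infty)$. Extend $\Delta_\infty$ by zero. Taking limits in (11) on compact subsets of $(0,\infty)$ gives

$$
g_0r=k_0\Delta_\infty-\kappa*\Delta_\infty+w_\infty-\beta_\infty g_0,\qquad w_\infty=\int g_\theta\,d\mu_\infty(\theta). \tag{17}
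$$

By (13) and weak lower semicontinuity, $\Delta_\infty/g_0$ and $w_\infty/g_0$ belong to $L^2(G_0)$. So does $(\kappa*|\Delta_\infty|)/g_0$, as in (12). This justifies the uses of Fubini's theorem below.

The map $\theta\mapsto\theta g_\theta/g_0$ is continuous from $[0,\infty)$ into $L^2(G_0)$. By (16), $n^{2/5}\Phi_n$ therefore converges locally uniformly to $\Phi(\theta)=\theta\int g_\theta r\ge0$. Let $O=\{\Phi>0\}$. Fatou's lemma and (8) give $\mu_0(O)=0$. Each compact subset of $O$ is eventually free of knots, so $\mu_\infty(O)=0$ and $\Delta_\infty$ is affine on each component of $O$. In particular,

$$
\int g_0r=\int\theta^{-1}\Phi\,d\mu_0=0,\qquad\int w_\infty r=\int\theta^{-1}\Phi\,d\mu_\infty=0.
$$

The derivative $\Phi'(x)=\int k(z-x)r(z)\,dz$ is locally absolutely continuous on $(0,\infty)$, with

$$
\Phi''(x)=-k_0r(x)+\int\kappa(z-x)r(z)\,dz.
$$

Multiplying (17) by $r$ and integrating, we find

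$$
\|r\|^2=-\int_0^B\Delta_\infty\Phi''.
$$

We claim that this integral vanishes. On $(0,\infty)\setminus O$ we have $\Phi=\Phi'=0$, and hence $\Phi''=0$ almost everywhere. On a component of $O$ that extends beyond $B$, the affine function $\Delta_\infty$ is zero. On a component $(s,t)$ with $0<s<t\le B$, integration by parts gives zero.

It remains to consider a component $(0,t)$. There $\Delta_\infty(x)$ is a multiple of $x$, because $\int\Delta_\infty^2/g_0<\infty$ and $g_0(x)\le Cx$. Also $\Phi(0)=0$, and the Cauchy–Schwarz inequality gives $|\Phi'(x)|\le C\|r\|(1+|\log x|)^{1/2}$. Integration by parts again gives zero.

Thus $r=0$. It follows that $n^{2/5}v$ tends weakly to zero in $L^2[0,B]$, and by Volterra inversion so does $n^{2/5}\Delta$. The families $\{\kappa(x-\cdot):x\in I\}$ and $\{\kappa(\cdot-x)/g_0:x\in I\}$ are compact in $L^2[0,B]$ and $L^2(G_0)$, respectively. Hence the supremum in (15) is $o(n^{-2/5})$ along our subsequence, a contradiction. □

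**4. Lower and upper bounds on the lost mass.** Recall $M$ and $m_n$ from (2). We call $k$ *doubling* if $k(z)\le Ck(2z)$ for all $z\ge0$.

THEOREM 4.1. *Under Assumption 2.1, there is a $c>0$ such that*

$$
D_n\ge\tfrac12M(c/n)-O_P(n^{-1/2}). \tag{18}
$$

*If $k$ is doubling, then also*

$$
D_n\ge c\,m_n-O_P(\delta_n). \tag{19}
$$

PROOF. Since $\hat g-g_0\le|v|+\bar g$, identity (8) and Lemma A.1(d) give

$$
\int_{(L,\infty)}(1-g_0/\hat g)_+\,d\mathbb G_n\le D_n+O_P(1/n). \tag{20}
$$

Taking $\theta=Z_i$ in (6) shows that $\hat g(Z_i)\ge K(Z_i)/(nZ_i)$. By (5),

$$
g_0(Z_i)/\hat g(Z_i)\le CnZ_ik(Z_i).
$$

For small $c$, the integrand in (20) is therefore at least $1/2$ at every observation in $S=\{z>L:zk(z)\le c/n\}$. Since $g_0\ge k$ on $[b,\infty)$,

$$
G_0(S)\ge M(c/n)-\int_0^L\min\Big(k_0,\frac c{nz}\Big)dz=M(c/n)-O(n^{-1}\log n).
$$

As $\nu_n(S)=O_P(n^{-1/2})$, this proves (18).

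Now let $k$ be doubling. By (6), for every $\theta$,

$$
\nu_n(g_\theta/g_0)\le\mathbb G_n(g_\theta/g_0-g_\theta/\hat g)\le\mathbb G_n\big\{(g_\theta/g_0)(1-g_0/\hat g)_+\big\}. \tag{21}
$$

We average this inequality over the mixing measure of $k$ itself. With $N=n^3$, put

$$
S_n=\int_N^\infty\{\nu_n(g_\theta/g_0)\}_+\,\theta\kappa(\theta)\,d\theta,\qquad\Lambda=\int_N^\infty g_\theta\,\theta\kappa(\theta)\,d\theta.
$$

Then $\Lambda=k*\min\{k,k(N)\}$, so $\Lambda(z)\le K(z)\min\{k(N),2k(z/2)\}$. Consequently $\Lambda/g_0\le C$ everywhere, and $\Lambda/g_0\le C/n$ on $(0,L]$. From (20) and (21),

$$
S_n\le CD_n+O_P(1/n).
$$

Changing one observation changes $S_n$ by at most $C/n$. The Efron–Stein inequality thus gives $S_n=ES_n+O_P(n^{-1/2})$, and it remains to bound $ES_n$ from below.

Write $q=q(\theta)=\theta k(\theta)$, which tends to zero as $\theta\to\infty$. For $\theta\ge N$, the centered variable $(g_\theta/g_0)(Z_i)-1$ is at least $c/q$ when $Z_i\in[\theta/2,\theta]$. This event has probability at least $q/2$. By the Marcinkiewicz–Zygmund inequality,

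$$
E\{\nu_n(g_\theta/g_0)\}_+\ge\frac c{nq}E\sqrt{\operatorname{Bin}(n,q/2)}\ge c\min\{1,(nq)^{-1/2}\}.
$$

With $J=\min(q,\sqrt{q/n})$, we obtain $ES_n\ge c\int_N^\infty J\kappa/k$.

Almost everywhere, $J'=\rho J(1/\theta-\kappa/k)$ for a function $\rho$ with values in $\{1/2,1\}$. Since $\int_N^\infty J'\le0$, it follows that

$$
\int_N^\infty J\kappa/k\ge\frac12\int_N^\infty\frac{J(\theta)}\theta\,d\theta.
$$

Finally, $\int_0^\infty J(\theta)\theta^{-1}d\theta=m_n$. The part of this integral over $(0,N)$ is $O(\delta_n)$, because $q\le\min(k_0\theta,1)$. This proves (19). □

THEOREM 4.2. *Under Assumption 2.1, $D_n=O_P(m_n)+o_P(n^{-2/5})$.*

PROOF. For $\theta\ge n$ and $y>0$, define

$$
u_{\theta,y}=y\theta g_\theta,\qquad\chi_{\theta,y}=\frac{u_{\theta,y}}{g_0+u_{\theta,y}},\qquad V(\theta,y)=\int u_{\theta,y}\,\chi_{\theta,y}.
$$

All three are nondecreasing in $\theta$, and

$$
G_0\chi_{\theta,y}=y\theta-V(\theta,y),\qquad G_0\chi_{\theta,y}^2\le V(\theta,y),\qquad V(\theta,y)\ge\frac{c\,\theta y^2}{k(\theta/2)+y}. \tag{22}
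$$

For the last inequality, restrict the integral to $[\theta/2,\theta]$.

We first show that a large value of $\hat f$ at a remote knot forces a large empirical fluctuation. Let $\tau>n$ be a knot and let $0<y\le\hat f(\tau-)$, so that $y\le1/n$. The function $\lambda w+\bar g$ is the convolution of $k$ with a nonnegative function that equals $\hat f$ on $[B,\infty)$. Hence

$$
\lambda w+\bar g\ge u_{\tau,y}-yBg_B\ge u_{\tau,y}-Cg_0/n.
$$

By (11) and (12),

$$
\hat g\ge(1-D_n-Ch-C/n)\,g_0+u_{\tau,y}\qquad\text{on }[B,\infty).
$$

By (6), $\int u_{\tau,y}\,dR=y\tau$. The part of this integral over $[0,B]$ is at most $yB$, since $u_{\tau,y}=yBg_B$ there. It follows that $\mathbb G_n\chi_{\tau,y}\ge(1-\eta)y\tau$, where

$$
\eta=D_n+Ch+C/n=o_P(1).
$$

In view of (22), there is a constant $C_1$ such that, once $\eta$ is small enough,

$$
C_1\eta\,k(\tau/2)\le y\le\hat f(\tau-)\quad\Longrightarrow\quad\nu_n\chi_{\tau,y}\ge\tfrac12V(\tau,y). \tag{23}
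$$

For $j\ge0$, put $z_j=2^jn$, $I_j=(z_j,2z_j]$ and $q_j=z_jk(z_j/2)$. Let $\mathcal E_j(y)$ be the event that $I_j$ contains an observation and that $\nu_n\chi_{\theta,y}\ge V(\theta,y)/2$ for some $\theta\in I_j$. If $\tau$ is the first knot in $I_j$, then $\tau$ is an observation and $\hat\mu(I_j)\le2z_j\hat f(\tau-)$. Since $D_n\le\hat\mu(n,\infty)$, implication (23) gives

$$
D_n\le2C_1\eta\sum_jq_j+2\sum_jz_j\int_0^\infty1_{\mathcal E_j(y)}\,dy. \tag{24}
$$

Next we bound $P(\mathcal E_j(y))$. Write $V_j=V(z_j,y)$, and suppose first that $nV_j\ge4$. For $l\ge0$, consider those $\chi_{\theta,y}$, $\theta\in I_j$, for which $2^lV_j\le V(\theta,y)<2^{l+1}V_j$. They form a totally ordered family with an envelope $\Psi\le1$ satisfying $G_0\Psi^2\le2^{l+1}V_j$. By (29), the supremum of $|\nu_n\chi_{\theta,y}|$ over this family has fourth moment at most $C(2^lV_j/n)^2$. Markov's inequality and summation over $l$ give

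$$
P\big(\nu_n\chi_{\theta,y}\ge\tfrac14V(\theta,y)\text{ for some }\theta\in I_j\big)\le C(nV_j)^{-2}.
$$

Replacing $Z_i$ by an independent copy changes every $\nu_n\chi_{\theta,y}$ by at most $1/n\le V_j/4$. The same bound therefore applies to $P(\mathcal E_j(y)\mid Z_i\in I_j)$. Since $G_0(I_j)\le Cq_j$, we conclude that

$$
P(\mathcal E_j(y))\le C\min(1,nq_j)\min\{1,(nV_j)^{-2}\}.
$$

This also holds when $nV_j<4$, because $I_j$ must contain an observation.

Substituting $s=z_jy$ and using (22), we get

$$
\begin{aligned}
z_j\int_0^\infty P(\mathcal E_j(y))\,dy&\le C\min(1,nq_j)\int_0^\infty\min\Big\{1,\frac{(q_j+s)^2}{n^2s^4}\Big\}ds\\
&\le C\min(1,nq_j)\big(\sqrt{q_j/n}+1/n\big)\le C\min\big(q_j,\sqrt{q_j/n}\big).
\end{aligned}
$$

Comparison with integrals over $[z_j/4,z_j/2]$ shows that $\sum_j\min(q_j,\sqrt{q_j/n})\le4m_n$ and $\sum_jq_j\le4\{1-K(n/4)\}=o(1)$. Thus (24) becomes

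$$
D_n\le o(1)(D_n+h+1/n)+O_P(m_n),
$$

and Theorem 3.1 completes the proof. □

**5. Asymptotic distribution theory.** The next theorem shows that the lost mass is the only obstruction to the conjectured limit. Its assertion about the LS estimator is Theorem 6.1 of JM. Their consistency argument takes place in $L^2[0,\infty)$, where heavy tails need care, so we include a proof that covers our kernels.

THEOREM 5.1. *Under Assumption 2.1, the limit law* (1) *holds for $F_n=F_n^*$ and for $F_n=\tilde F_n$.*

PROOF. In both cases we verify the conditions of Lemma A.2.

*The renormalized ML estimator.* Take $Q_n=\hat g(x_0)\Phi_n/k_0^2$. We have $\Phi_n'(x)=1-\int_{(x,\infty)}k(z-x)\,dR(z)$, and hence

$$
d\Phi_n'(x)=k_0\,dR(x)-\Big\{\int\kappa(z-x)\,dR(z)\Big\}dx. \tag{25}
$$

By (6), $Q_n$ is nonnegative and vanishes at the knots. The jumps of $Q_n'$ on $I$ are $O(1/n)$, so $Q_n'=O(1/n)$ at the knots in $I$. This is condition (i).

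Since $\bar g=0$ on $I$, identity (9) gives there

$$
dR=d\nu_n/\hat g+(1/\lambda-v/\hat g)\,dx.
$$

By (9), (10) and Lemma 3.2, uniformly on $I$,

$$
\int\kappa(z-x)\,dR(z)=k_0/\lambda+\zeta_n(x)+o_P(n^{-2/5}),\qquad v=k_0\Delta+o_P(n^{-2/5}).
$$

The two terms $k_0/\lambda$ cancel in (25). With $\omega=\hat g(x_0)/\hat g$, we obtain (30) with

$$
e_n(x)=\int_{x_0}^x(\omega-1)\Big(\frac{d\nu_n}{k_0}-\Delta\,dz\Big)-\frac{\hat g(x_0)}{k_0^2}\int_{x_0}^x\zeta_n+o_P(n^{-2/5})|x-x_0|.
$$

Both $\omega$ and $\Delta$ are uniformly Lipschitz on $I$, and $\omega(x_0)=1$. The $L^2$ bound of Theorem 3.1 therefore implies $\sup_I|\Delta|=O_P(n^{-4/15})$. Put $t=n^{1/5}(x-x_0)$. Integrating its empirical part by parts, we see that the first integral in $e_n$ is bounded by

$$
O_P(n^{-7/10})|t|+O_P(n^{-2/3})t^2.
$$

By Lemma A.1(c), the integral of $\zeta_n$ is bounded by

$$
(1+t^2)\int_I\frac{|\zeta_n(z)|}{1+n^{2/5}(z-x_0)^2}\,dz=(1+t^2)\,O_P(n^{-1/5}\delta_n).
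$$

This proves condition (ii).

*The LS estimator.* We recall the definition from JM. By their Lemma 2.4, the equation $(p*k)(x)=x$, $x\ge0$, has a nondecreasing solution $p(x)=1/k_0+\int_0^x\ell$. The function $\ell$ is Lipschitz on bounded intervals, and $p(x)/x\to1$ as $x\to\infty$. Put $s_\theta=1-F_\theta$, $s_0=1-F_0$, $U_0(x)=\int_0^xs_0$ and $U_n(x)=x-(p*d\mathbb G_n)(x)$. Then

$$
U_0-U_n=(\mathbb G_n-G_0)/k_0+\ell*(\mathbb G_n-G_0). \tag{26}
$$

The function $\tilde s=1-\tilde F_n$ minimizes $\frac12\int s^2-\int s\,dU_n$ over mixtures of $s_{Z_1},\dots,s_{Z_n}$. By Theorem 2.10 of JM, there is a random constant $c_n$ such that

$$
Q_n(\theta):=\theta\Big(\int s_\theta\tilde s-\int s_\theta\,dU_n-c_n\Big)=\int_0^\theta\Big(\int_0^x\tilde s-U_n(x)-c_n\Big)dx
$$

is nonnegative at the observations and zero at the knots of $\tilde s$.

We first prove consistency. By (26), $|U_n-U_0|(x)\le O_P(n^{-1/2})(1+x)$ uniformly in $x$. Hence, uniformly in $\theta$,

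$$
Q_n(\theta)/\theta=\int s_\theta(\tilde s-s_0)-c_n+O_P(n^{-1/2})(1+\theta). \tag{27}
$$

The integral here is Lipschitz in $\theta$, and the observations become dense in $[0,b]$. Averaging over $\mu_0$ gives

$$
c_n\le\int s_0(\tilde s-s_0)+o_P(1)\le b+o_P(1).
$$

Let $\pi_n$ be the total weight of the knots beyond $n^{1/4}$. If $\theta$ is the first of them, then $\int s_\theta\tilde s\ge\pi_n\theta/3$. Thus (27) implies $\pi_n=o_P(1)$. Let $s^\circ$ be the normalized mixture over the other knots. Averaging (27) over these knots gives

$$
\int(s^\circ-s_0)(\tilde s-s_0)\le o_P(1).
$$

The integrand is nonnegative on $(b,\infty)$, and $|s^\circ-\tilde s|\le\pi_n$. Hence $\int_0^b(\tilde s-s_0)^2=o_P(1)$, and convexity gives uniform consistency on $I$.

Near $I$, the function $Q_n'-\mathbb G_n/k_0$ is uniformly Lipschitz, and the largest spacing between observations is $O_P(n^{-1}\log n)$. Therefore $Q_n\ge-O_P(n^{-2}\log^2n)$ on $I$, and $Q_n'=O_P(n^{-1}\log n)$ at the knots in $I$. This is condition (i). Condition (ii) follows from (26), whose last term has Lipschitz constant $O_P(n^{-1/2})$ on $I$. □

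**6. The threshold and the counterexamples.** On $\Omega_n$ we have $\hat F_n=(1-D_n)F_n^*$ on $I$. Thus

$$
F_0(x_0)-\hat F_n(x_0)=D_nF_0(x_0)+(1-D_n)\{F_0(x_0)-F_n^*(x_0)\}, \tag{28}
$$

and the same identity holds for the derivatives.

THEOREM 6.1. *Let Assumption 2.1 hold.*

(a) *The ML estimator satisfies* (1) *if and only if $M(t)=o(t^{2/5})$ as $t\downarrow0$.*

(b) *Suppose that $k$ is doubling and that $n^{2/5}m_n\to\infty$. Then $\{F_0(x_0)-\hat F_n(x_0)\}/m_n$ is bounded in probability, and exceeds a positive constant with probability tending to one.*

PROOF. Part (b) follows from (28) and Theorems 4.1, 4.2 and 5.1.

For (a), suppose that $M(t)=o(t^{2/5})$. We have

$$
m_n=\int_0^1M\big(1/(nu^2)\big)\,du,
$$

and $n^{2/5}M(1/(nu^2))\le Cu^{-4/5}$. Dominated convergence gives $m_n=o(n^{-2/5})$. Hence $D_n=o_P(n^{-2/5})$ by Theorem 4.2, and (1) follows from (28) and Theorem 5.1.

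Conversely, suppose that $\hat F_n$ satisfies (1). Multiply (28) by $n^{2/5}$ and write the result as $\hat Y_n=n^{2/5}D_nF_0(x_0)+Y_n$. The variables $\hat Y_n$ and $Y_n$ have the same limit distribution, so $E(\arctan\hat Y_n-\arctan Y_n)\to0$. On $\Omega_n$ the difference inside this expectation is nonnegative, so it tends to zero in probability. By tightness, $n^{2/5}D_n\to0$ in probability. Now (18) gives $M(c/n)=o(n^{-2/5})$, which suffices because $M$ is monotone. □

THEOREM 6.2. *For every positive sequence $\rho_n\to0$ there is a completely monotone density $k$, satisfying* (K), *with the following property. For every $F_0$ and $x_0$ satisfying* (F), *the LS estimator obeys* (1), *whereas*

$$
P\{\hat F_n(x_0)<F_0(x_0)-\rho_n\}\to1.
$$

PROOF. Choose a random variable $\xi>0$ with a nonincreasing density $\varphi$ such that

$$
P(\xi>n^2)/\max(\rho_n,n^{-2/5})\to\infty.
$$

For instance, multiply a positive variable with a sufficiently heavy tail by an independent uniform variable on $(0,1)$. Let $\varepsilon=e^\xi\varepsilon_0$, where $\varepsilon_0$ is standard exponential and independent of $\xi$. The density

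$$
k(z)=E\{e^{-\xi}\exp(-ze^{-\xi})\}
$$

is completely monotone, with $\kappa\le k$ and $|\kappa'|\le1$. Hence (K) holds.

The density of $\log\varepsilon=\xi+\log\varepsilon_0$ is $e^yk(e^y)$. Splitting the convolution at $y/2$ gives, for $y>0$,

$$
e^yk(e^y)\le\varphi(y/2)+\exp(y/2-e^{y/2})\le C/y.
$$

For each $c>0$ and all large $n$, it follows that

$$
M(c/n)\ge P(\log\varepsilon>n^2)\ge e^{-1}P(\xi>n^2).
$$

Now apply (18), (28) and Theorem 5.1. □

EXAMPLE 6.3. For $a>0$, let

$$
k(z)=\frac a{(e+z)\{\log(e+z)\}^{1+a}},\qquad z\ge0.
$$

This kernel satisfies (K) and is doubling. We have $M(t)\asymp t^{a/(1+a)}$, and $m_n\asymp n^{-a/(1+a)}$ when $a<1$. For every $F_0$ and $x_0$ satisfying (F), there are therefore three regimes.

- If $a>2/3$, the ML estimator satisfies (1).
- If $a=2/3$, its error at $x_0$ is $O_P(n^{-2/5})$, but (1) fails.
- If $a<2/3$, it underestimates $F_0(x_0)$ by an amount of exact order $n^{-a/(1+a)}$.

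REMARK 6.4. The criterion can be related to the tail $\Pi(y)=P(\log\varepsilon>y)$. For small $t$ and $y>0$,

$$
M(t)\le\int_0^{e^y}\min(k_0,t/z)\,dz+\Pi(y)=t\{1+\log(k_0/t)+y\}+\Pi(y).
$$

Taking $y$ to be an arbitrarily small multiple of $t^{-3/5}$ shows that $\Pi(y)=o(y^{-2/3})$ implies $M(t)=o(t^{2/5})$. In particular, $E(\log(1+\varepsilon))^{2/3}<\infty$ is sufficient.

If $zk(z)$ is eventually nonincreasing, the condition $\Pi(y)=o(y^{-2/3})$ is also necessary. Indeed, $\Pi\le M(-\Pi')$ for large $y$, so $M(t)=o(t^{2/5})$ forces $(\Pi^{-3/2})'\to\infty$.

## APPENDIX

**Empirical process bounds.** A pointwise totally ordered family of nonnegative functions is a VC-subgraph class of index at most two. If $\Psi$ is its envelope, Theorem 2.14.1 of van der Vaart and Wellner (1996) gives

$$
E\sup_\psi|\nu_n\psi|^m\le Cn^{-m/2}E(\mathbb G_n\Psi^2)^{m/2},\qquad m=2,4. \tag{29}
$$

We also use Lemma 5.13 of van de Geer (2000), in the following form. Suppose that a uniformly bounded class has $L^2(G_0)$ bracketing entropy at most $C\epsilon^{-1/2}$. Then, uniformly over the class,

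$$
|\nu_n\psi|\le O_P(1)\big(n^{-1/2}\|\psi\|^{3/4}+n^{-4/5}\big).
$$

LEMMA A.1. *Under Assumption 2.1, the following bounds hold.*

(a) $|\nu_n(\Delta_B/\hat g)|\le O_P(1)(n^{-1/2}\|\Delta_B/\hat g\|^{3/4}+n^{-4/5})$.

(b) $|\nu_n(1_{(0,L]}w/\hat g)|\le O_P(1)(\delta_n\|w/\hat g\|+\delta_n^2)$.

(c) $\nu_n(1_{(0,L]}g_0/\hat g)=O_P(\delta_n)$. *Moreover, for fixed $A$ and $0<x\le A$,*

$$
E\{\zeta_n(x)^21_{\Omega_n}\}\le C\delta_n^2(1+|\log x|).
$$

(d) $(\mathbb G_n+G_0)\{1_{(L,\infty)}(|v|+|w-\beta g_0|)/\hat g\}=O_P(1/n)$.

PROOF. (a) Consider an interval $[s,2s]\subset(0,B]$. On it, a concave nondecreasing function $F$ with $F(0)=0$ lies between $F(s)$ and $2F(s)$, and $F'$ is monotone with values in $[0,F(s)/s]$. The function $\Delta_B$ is a difference of two such functions, each at most $C\hat F_n$.

By (4), $\hat g\asymp\hat F_n(s)$ on $[s,2s]$, and $\hat g'=k_0\hat f-\kappa*\hat f$. As $\kappa$ is Lipschitz, the supremum and variation of $\hat g'$ there are at most $C\hat F_n(s)/s$. It follows that $t\mapsto(\Delta_B/\hat g)(st)$ is uniformly bounded on $[1,2]$, with a derivative of uniformly bounded supremum and variation.

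Such functions are differences of uniformly bounded and uniformly Lipschitz convex functions. Their entropy for the supremum norm is at most $C\epsilon^{-1/2}$ [van der Vaart and Wellner (1996), Corollary 2.7.10]. On $[2^{-j}B,2^{1-j}B]$, which has $G_0$-mass at most $C4^{-j}$, use brackets of width $2^{j/2}\epsilon$. For large $j$ a single bracket suffices. The combined brackets have $L^2(G_0)$-size at most $C\epsilon$, and the logarithm of their number is at most $C\epsilon^{-1/2}\sum_j2^{-j/4}$. Van de Geer's lemma now gives (a).

(b) Apply Bernstein's inequality to the intervals whose endpoints are quantiles of $G_0$ of order $i/n$. It follows that, with probability tending to one, every interval $J$ satisfies

$$
|\nu_n(J)|\le C\big\{\sqrt{G_0(J)\log n/n}+\log n/n\big\}.
$$

By (3), $w/K$ and $\hat g/K$ are nonincreasing. On $(0,L]$ they satisfy $w/K\le1/B$ and $\hat g/K\ge cn^{-2}$. Where $w/K\le n^{-3}$ or $\hat g/K\ge n$, we therefore have $w/\hat g\le C/n$. The rest of $(0,L]$ splits into $O(\log n)$ intervals $J$, on each of which both functions vary by a factor of at most two. On such an interval, the supremum and variation of $w/\hat g$ are at most $C\inf_J(w/\hat g)$. Integrate by parts on each $J$, and sum using the Cauchy–Schwarz inequality.

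(c) Write $g_0/\hat g$ as the ratio of $g_0/K$ and $\hat g/K$. By (3) and (7), its negative variation on $(0,L]$ is at most $C\int_0^L|d\log(g_0/K)|\le C\log n$. Since the ratio is bounded, its total variation is also at most $C\log n$. For a fixed $u\ge0$, integration by parts and (29) give

$$
E\big[\{\nu_n(1_{(0,L]}u/\hat g)\}^21_{\Omega_n}\big]\le C\delta_n^2\int u^2/g_0.
$$

The choice $u=g_0$ proves the first assertion. For $u=\kappa(\cdot-x)$, the integral is at most $C(1+|\log x|)$ by (5). The contribution of $(L,\infty)$ to $\zeta_n(x)$ is bounded by $C(\mathbb G_n+G_0)(1_{(L,\infty)}u/g_0)$. This is a bounded random variable with mean at most $Ck(L-x)\le Cn^{-2}$, so its second moment is negligible.

(d) The integrand is bounded. For $z\ge n$, the values $g_0(z)$ and $g_\theta(z)$, $\theta\le n$, all lie in $[k(z),k(z-n)]$. The integrand thus has a deterministic envelope, equal to $C$ on $(L,L+n]$ and to $C\{k(z-n)-k(z)\}/g_0(z)$ beyond $L+n$. Its $G_0$-integral is at most $Cnk(L)=C/n$. Apply Markov's inequality. □

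**A local limit lemma.** Let $W$ be a two-sided Brownian motion and put $Y(t)=\int_0^tW+t^4$. By Theorem 2.1 of Groeneboom, Jongbloed and Wellner (2001a), there is an almost surely unique function $H\ge Y$ such that $H''$ is convex and $\int(H-Y)\,dH'''=0$. Almost surely, $H$ is three times differentiable at zero.

The next lemma adapts the localization argument of Mammen (1991) and Groeneboom, Jongbloed and Wellner (2001b). The use of Hermite interpolation to control the distance between knots follows Balabdaoui and Wellner (2007).

LEMMA A.2. *Let Assumption 2.1 hold. Let $F_n$ be random concave piecewise linear functions with $\sup_I|F_n-F_0|=o_P(1)$. Suppose that there are absolutely continuous functions $Q_n$ on $I$ with the following properties.*

(i) *We have $\inf_IQ_n\ge-o_P(n^{-4/5})$. At the knots of $F_n$ in $I$, $Q_n=0$ and, uniformly, $Q_n'=o_P(n^{-3/5})$.*

(ii) *For $x\in I$,*

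$$
Q_n'(x)-Q_n'(x_0)=\int_{x_0}^x(F_0-F_n)+\frac1{k_0}\int_{x_0}^xd\nu_n+e_n(x), \tag{30}
$$

*where $\sup_{x\in I}|e_n(x)|/\{1+n^{2/5}(x-x_0)^2\}=o_P(n^{-3/5})$.*

*Then $F_n$ satisfies* (1).

PROOF. For $x=x_0+n^{-1/5}t\in I$, put

$$
y_n(t)=n^{2/5}\{F_0(x_0)+f_0(x_0)(x-x_0)-F_n(x)\},\qquad\bar Q_n(t)=n^{4/5}Q_n(x).
$$

Define $y_n^0$ in the same way as $y_n$, with $F_0$ in place of $F_n$. Then $y_n$ is convex, $(y_n^0)''\ge c$, and $y_n^0(t)\to12\alpha t^2$ locally uniformly. Condition (ii) becomes

$$
\bar Q_n'(t)=\bar Q_n'(0)+\int_0^t(y_n-y_n^0)+W_n(t), \tag{31}
$$

where $W_n(t)=n^{3/5}\{k_0^{-1}\int_{x_0}^xd\nu_n+e_n(x)\}$. The usual limit theorem for the local empirical process gives $W_n\to\sigma W$ in distribution, uniformly on compact sets. Applying (29) on the dyadic ranges $|t|\le2^j$ also gives

$$
\sup_t|W_n(t)|/(1+t^2)=O_P(1).
$$

We first bound the gaps between knots. By consistency and strict concavity, every fixed subinterval of $I$ contains a knot with probability tending to one. For consecutive rescaled knots $s<t$, define

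$$
\mathcal L\phi=\phi\Big(\frac{s+t}2\Big)-\frac{\phi(s)+\phi(t)}2-\frac{t-s}8\{\phi'(s)-\phi'(t)\}.
$$

This is the error of cubic Hermite interpolation at the midpoint. For $\phi\in C^4$ it equals $(t-s)^4/384$ times a value of $\phi^{(4)}$. Since $y_n$ is affine on $[s,t]$, condition (i) and (31) give

$$
-o_P(1)(1+t-s)\le\mathcal L\bar Q_n\le-c(t-s)^4+(t-s)\sup_{[s,t]}|W_n|.
$$

Thus $(t-s)^3\le O_P(1)(1+s^2+t^2)$, simultaneously for all such pairs.

For large $A$, it follows that each of the intervals $\pm[jA,(j+1)A]$, $j=1,3,5,7$, contains a rescaled knot with probability close to one. By (i) and (31), the integral of $y_n$ between any two of these knots is $O_P(1)$. Hence $y_n$ is $O_P(1)$ at some point of each of the four intervals $\pm[A,4A]$ and $\pm[5A,8A]$. By convexity, $y_n$ and $y_n'$ are bounded in probability on $[-A,A]$, and so on every compact set. Integrating (31) from a knot shows that $\bar Q_n'(0)$ and $\bar Q_n(0)$ are $O_P(1)$.

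The vector $(y_n,\bar Q_n(0),\bar Q_n'(0),\int_0^\cdot W_n)$ is therefore tight for locally uniform convergence. Along any convergent subsequence, use a Skorokhod representation, and let $y$ and $\bar Q$ be the limits of $y_n$ and $\bar Q_n$. Then $y$ is convex and $\bar Q\ge0$. Compact subsets of $\{\bar Q>0\}$ are eventually free of knots, so $\int\bar Q\,dy'=0$. By (31), the function

$$
\bar Q(t)+\alpha t^4-\sigma\int_0^tW
$$

has second derivative $y$. By uniqueness, this function is the invelope of $\alpha t^4-\sigma\int_0^tW$. Brownian symmetry and scaling give

$$
(y(0),y'(0))\overset d=\big(\sigma^{4/5}\alpha^{1/5}H''(0),\ \sigma^{2/5}\alpha^{3/5}H'''(0)\big).
$$

Finally, $y$ is almost surely differentiable at zero, so convexity gives $y_n'(0)\to y'(0)$. This proves (1). □
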